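# Convergence of an Accelerated Machine Learning Algorithm for Immune Cell Deconvolution: A Short Proof for Smooth Convex and Kurdyka–Łojasiewicz Losses

Claude

*Autonomous unpublished manuscript*

**Abstract:** Okereke, Bello, and Onwukwe estimate the fractions of tumor-infiltrating immune cells with AMLA, a projected gradient method with a backward inertial step. We give a short, self-contained proof of their convergence theorems. The loss is assumed to be bounded below, with a $K$-Lipschitz gradient, on a closed convex subset of a Hilbert space. The step size $\lambda>0$ and inertial parameters $\alpha_j\ge0$ need only satisfy $2\sup_j\alpha_j+\lambda K<2$, which is weaker than the original conditions. If the gradient is monotone and a critical point exists, the iterates converge weakly to a minimizer. If the set is compact in $\mathbb R^n$ and the loss, extended by $+\infty$ outside it, is a Kurdyka–Łojasiewicz (KL) function, they converge to a critical point. Each conclusion comes from one nearly monotone or monotone scalar sequence. The proof needs no maximal monotone operators, no KL property on a product space, and no induction to keep the iterates near a cluster point.

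**Keywords:** deconvolution; constrained optimization; inertial gradient projection; weak convergence; Kurdyka–Łojasiewicz inequality

## 1. Introduction

The immune cells in a tumor influence its response to radiotherapy, so their proportions are of interest as biomarkers. Deconvolution methods infer these proportions from bulk gene expression by minimizing a loss over the probability simplex. Okereke et al. [1] proposed a nonlinear model for this task, together with an accelerated machine learning algorithm (AMLA).

Their main mathematical result is that AMLA converges. It has three parts: an energy estimate, weak convergence for monotone gradients, and convergence for KL losses [1] (Theorems 12–14). The second part uses Rockafellar's theorem on maximal monotone sums. The third delegates its main step to the abstract convergence theorem of Ochs et al. [2], applied to an auxiliary function of two variables.

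Related analyses fall into two groups. In the convex setting, Morin et al. [3] treat constant momentum of either sign for a cocoercive operator defined on the whole space. In the nonconvex setting, Liang et al. [4] allow negative inertial parameters and work with a function on a product space. For nonmonotone line searches, Qian et al. [5] and Kanzow and Lehmann [6] apply the KL inequality to the objective itself.

The aim of this paper is to prove all three parts directly, by a simpler argument. Section 2 fixes the setting, Section 3 describes the results, and Section 4 compares the argument with earlier ones. The complete proof is in Appendix A. Appendix B shows why the KL hypothesis must include the constraint.

## 2. Materials and Methods

### 2.1. Formulation of the Problem

Throughout, $\mathbb H$ is a real Hilbert space and $C\subseteq\mathbb H$ is nonempty, closed, and convex. The loss $g:C\to\mathbb R$ is bounded below, and its Fréchet derivative $A$ is $K$-Lipschitz on $C$.

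### 2.2. The Algorithm and Its Parameters

Write $\wp_C$ for the projection onto $C$. Given $v_0,v_1\in C$, AMLA computes

$$
w_j=v_j+\alpha_j(v_{j-1}-v_j),\qquad v_{j+1}=\wp_C(w_j-\lambda Av_j),\qquad j\ge1. \tag{1}
$$

We assume that, for some constant $a$,

$$
\lambda>0,\qquad 0\le\alpha_j\le a,\qquad 2a+\lambda K<2. \tag{2}
$$

In [1], $0<\lambda<1/K$, and $\alpha_j$ is nonincreasing, tends to zero, and lies in $[0,(2-\lambda K)/3)$. These conditions imply (2) with $a=(2-\lambda K)/3$.

### 2.3. The KL Hypothesis

In [1], the loss is a function on $C$, while the KL property is defined for extended-valued functions on $\mathbb R^n$. The hypothesis of its Theorem 14 therefore concerns

$$
G=g\ \text{ on } C,\qquad G=+\infty\ \text{ outside } C.
$$

One might instead ask only that a smooth extension of $g$ to $\mathbb R^n$ be a KL function. Under that reading the theorem is false (Proposition 8).

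## 3. Results

The following statements hold under the assumptions of Sections 2.1 and 2.2. They contain Theorems 12, 13, and 14 of [1], respectively.

### 3.1. Decrease of the Energy

For a suitable $\mu>0$, the energy $E_j=g(v_j)+\mu\|v_j-v_{j-1}\|^2$ is nonincreasing. The steps are square summable, and $g(v_j)$ converges (Theorem 5).

### 3.2. Monotone Gradients

If $A$ is monotone and a critical point $u$ exists, the iterates converge weakly to a minimizer (Theorem 6). The point $w_j$ lies between the last two iterates. Consequently,

$$
\max\{\|v_j-u\|^2,\ \|v_{j-1}-u\|^2\}
$$

is nonincreasing up to summable errors.

### 3.3. KL Losses

If $C\subset\mathbb R^n$ is bounded and $G$ is a KL function, the iterates have finite length and converge to a critical point (Theorem 7). For a cluster point $\hat v$, the proof gives a radius $r>0$ and an explicit function $\psi$ such that

$$
\min\{\|v_j-\hat v\|,\ r\}-\psi\big(E_j-g(\hat v)\big)
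$$

is eventually nondecreasing. This sequence tends to zero along a subsequence, which forces $v_j\to\hat v$.

## 4. Discussion

Several ingredients are standard. The energy is that of [1,2]. Summing step lengths through a concave function of the energy is the usual KL method [7]. Taking the maximum of consecutive terms is a familiar device for averaged recursions, such as those studied by Copson [8]. Uniqueness of the weak cluster point is Opial's argument [9].

In the monotone case, a single inequality, (A3), gives both convergence of the distances and minimality of the weak cluster points. This removes the normal cone operator, the maximality theorem, and the weighted telescoping of [1]. Unlike the argument of [3], it needs neither cocoercivity nor constant momentum.

The main simplification is in the KL case, where three pieces of earlier proofs disappear.

1. **The product space.** The proof in [1] asserts, without argument, that $G(x)+\mu\|x-y\|^2$ is a KL function. Such a transfer needs a separate result; see [10] for power-type desingularizing functions and [11] for general calculus rules. We use only $G$.
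2. **The recursion between step lengths.** In [2,4], the KL inequality leads to a recursion among several consecutive steps, which must then be summed. Our estimate (A6) bounds each step by a single telescoping difference.
3. **The localization.** To keep the iterates where the KL inequality applies, one usually runs an induction [2,7] or makes the inequality uniform over the cluster set [12]. Truncating the distance replaces both, because the resulting inequality holds outside the KL neighborhood as well.

The closest precedent for (A6) is the line-search analysis in [5,6]. In [6], steps are also measured by the square root of the decrease of a reference value, and indices are also split into two classes. That split looks several iterations ahead and leads to sums over windows of indices. Comparing the loss with half the current energy gap avoids the windows. We are not aware of an earlier proof that combines this comparison with the truncated distance.

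For constant momentum, (2) is the range found in [3]. Its strict inequality cannot be relaxed: if $g(x)=Kx^2/2$, $C=[-1,1]$, $\alpha_j=a$, and $2a+\lambda K=2$, then $v_j=(-1)^j$ solves (1).

## 5. Conclusions

Under the assumptions of Section 2, the three convergence theorems for AMLA follow from the projection inequality and a first-order Taylor estimate, together with monotonicity or the KL inequality where these are assumed. The inertial parameters need not decrease or tend to zero.

## Appendix A

The assumptions of Sections 2.1 and 2.2 are in force. We use without proof the variational characterization of $\wp_C$, the existence of weakly convergent subsequences of bounded sequences, and the weak closedness of closed convex sets.

**Definition 1.** A point $v\in C$ is *critical* if $\langle Av,u-v\rangle\ge0$ for all $u\in C$. The set of critical points is $S_{Cg}$.

**Definition 2.** The map $A$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$.

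**Definition 3.** Let $\mathbb H=\mathbb R^n$, and let $\partial G$ be the limiting subdifferential. The function $G$ has the *KL property* at $\hat v$ if there are $r,\eta>0$ and a continuous concave $\varphi:[0,\eta)\to[0,\infty)$, of class $\mathcal C^1$ on $(0,\eta)$, with $\varphi(0)=0$ and $\varphi'>0$, such that

$$
\varphi'\big(G(x)-G(\hat v)\big)\,\|\xi\|\ge1
$$

whenever $\|x-\hat v\|<r$, $0<G(x)-G(\hat v)<\eta$, and $\xi\in\partial G(x)$. It is a *KL function* if this holds at every point of $\operatorname{dom}\partial G$.

All we need about $\partial G(x)$ is that it contains each $\xi$ satisfying $G(u)\ge G(x)+\langle\xi,u-x\rangle-o(\|u-x\|)$. In particular, $Ax\in\partial G(x)$ for $x\in C$, so $\operatorname{dom}\partial G=C$. The definition printed in [1] has $\|\xi\|^2$ in place of $\|\xi\|$. That version implies the one above, with $\varphi(t)+t$ in place of $\varphi(t)$, so it is covered too.

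**Lemma 4.** *For $x,y\in C$, put $R(x,y)=g(y)-g(x)-\langle Ax,y-x\rangle$. Then $|R(x,y)|\le\frac K2\|y-x\|^2$. If $A$ is monotone, then $R(x,y)\ge0$.*

**Proof.** Both claims follow from $R(x,y)=\int_0^1\langle A(x+t(y-x))-Ax,\ y-x\rangle\,dt$. □

Put $d_j=v_{j+1}-v_j$, so that $v_{j+1}-w_j=d_j+\alpha_jd_{j-1}$. The characterization of the projection in (1) reads

$$
\lambda\langle Av_j,v_{j+1}-u\rangle\le\langle w_j-v_{j+1},v_{j+1}-u\rangle\qquad\text{for all }u\in C. \tag{A1}
$$

**Theorem 5.** *Let $\mu=\frac{2-\lambda K}{4\lambda}$ and $c=\mu-\frac a{2\lambda}$, so that $0<c\le\mu$ by (2). For $j\ge1$, let $E_j=g(v_j)+\mu\|d_{j-1}\|^2$. Then:*

- *(a) $E_{j+1}+c\big(\|d_j\|^2+\|d_{j-1}\|^2\big)\le E_j$ for all $j\ge1$;*
- *(b) $\sum_j\|d_j\|^2<\infty$;*
- *(c) $g(v_j)$ and $E_j$ converge to the same real number.*

**Proof.** Lemma 4 and (A1) with $u=v_j$ give

$$
\begin{aligned}
g(v_{j+1})-g(v_j)&\le-\frac1\lambda\langle d_j+\alpha_jd_{j-1},d_j\rangle+\frac K2\|d_j\|^2\\
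&\le-2\mu\|d_j\|^2+\frac a{2\lambda}\big(\|d_j\|^2+\|d_{j-1}\|^2\big).
\end{aligned}\tag{A2}
$$

Adding $\mu\|d_j\|^2-\mu\|d_{j-1}\|^2$ yields (a). Since $E_j\ge\inf_C g$, the sequence $E_j$ converges, and summing (a) yields (b). Hence $d_j\to0$, which gives (c). □

**Theorem 6.** *Suppose that $A$ is monotone and $S_{Cg}\ne\emptyset$. Then:*

- *(a) $\{v_j\}$ is bounded;*
- *(b) $\|v_{j+1}-w_j\|\to0$;*
- *(c) $\lim_j\|v_j-u\|$ exists for every $u\in S_{Cg}$;*
- *(d) $\{v_j\}$ converges weakly to a critical point, which minimizes $g$ on $C$.*

**Proof.** Part (b) follows from $d_j\to0$. Critical points are minimizers because $R\ge0$, and minimizers are critical by differentiation along segments.

Fix $u\in S_{Cg}$, and let $M_j=\max\{\|v_j-u\|^2,\|v_{j-1}-u\|^2\}$. Since $0\le\alpha_j\le1$, we have $\|w_j-u\|^2\le M_j$. By Lemma 4, (A1), and the inequality $2\langle x,y\rangle\le\|x+y\|^2-\|y\|^2$,

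$$
\begin{aligned}
0\le2\lambda\big(g(v_{j+1})-g(u)\big)
&=2\lambda\big(\langle Av_j,v_{j+1}-u\rangle+R(v_j,v_{j+1})-R(v_j,u)\big)\\
&\le2\langle w_j-v_{j+1},v_{j+1}-u\rangle+\lambda K\|d_j\|^2\\
&\le M_j-\|v_{j+1}-u\|^2+\lambda K\|d_j\|^2.
\end{aligned}\tag{A3}
$$

Thus $M_{j+1}\le M_j+\lambda K\|d_j\|^2$. The nonnegative sequence $M_j+\lambda K\sum_{i\ge j}\|d_i\|^2$ is therefore nonincreasing, so $M_j$ converges. As $d_j\to0$, the sequence $\|v_j-u\|^2$ has the same limit. This proves (a) and (c).

The last line of (A3) now tends to zero, so $g(v_j)\to\min_Cg$. Any weak cluster point $p$ lies in $C$ and satisfies $g(p)\le g(v_j)-\langle Ap,v_j-p\rangle$. Passing to the limit along its subsequence shows that $p$ is a minimizer, so $p\in S_{Cg}$.

Finally, let $p$ and $q$ be weak cluster points. By (c), $\|v_j-p\|^2-\|v_j-q\|^2$ converges, and hence so does $\langle v_j,q-p\rangle$. Its limit equals both $\langle p,q-p\rangle$ and $\langle q,q-p\rangle$, so $p=q$. With (a), this proves (d). □

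**Theorem 7.** *Suppose that $\mathbb H=\mathbb R^n$, $C$ is bounded, and $G$ is a KL function. Then $\{v_j\}$ converges to a point of $S_{Cg}$, and $\sum_j\|d_j\|<\infty$.*

**Proof.** Choose a cluster point $\hat v\in C$, with $r,\eta,\varphi$ as in Definition 3. Subtracting a constant from $g$, assume that $g(\hat v)=0$. Then $E_j\downarrow0$ by Theorem 5 and continuity. We consider only indices large enough that $E_j<\eta$.

Put $\sigma_j=\sqrt{(E_j-E_{j+1})/c}$. Theorem 5(a) gives $\|d_j\|,\|d_{j-1}\|\le\sigma_j$, and therefore

$$
0\le E_j-g(v_{j+1})=c\sigma_j^2+\mu\|d_j\|^2\le2\mu\sigma_j^2. \tag{A4}
$$

Let $\xi_j=Av_{j+1}-Av_j+(w_j-v_{j+1})/\lambda$. By (A1), $\langle Av_{j+1}-\xi_j,u-v_{j+1}\rangle\ge0$ for all $u\in C$. Since $Av_{j+1}$ is the derivative of $g$ at $v_{j+1}$, it follows that

$$
\xi_j\in\partial G(v_{j+1}),\qquad\|\xi_j\|\le b\sigma_j,\qquad\text{where } b=K+2/\lambda. \tag{A5}
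$$

Define the continuous, increasing, concave function

$$
\psi(t)=\frac{2b\,\varphi(t/2)+4\sqrt{\mu t}}{c},\qquad\text{so that}\qquad c\,\psi'(t)=b\,\varphi'(t/2)+2\sqrt{\mu/t}.
$$

We claim that

$$
\|v_{j+1}-\hat v\|<r\quad\Longrightarrow\quad\|d_j\|\le\psi(E_j)-\psi(E_{j+1}). \tag{A6}
$$

We may assume that $\sigma_j>0$, so that $E_j>0$. There are two cases.

- If $g(v_{j+1})>E_j/2$, the KL inequality applies at $v_{j+1}$. As $\varphi'$ is nonincreasing, (A5) gives $b\,\varphi'(E_j/2)\,\sigma_j\ge1$.
- If $g(v_{j+1})\le E_j/2$, then (A4) gives $2\sqrt{\mu/E_j}\,\sigma_j\ge1$.

In either case, $c\,\psi'(E_j)\sigma_j\ge1$. Concavity now proves (A6):

$$
\psi(E_j)-\psi(E_{j+1})\ge\psi'(E_j)\,c\sigma_j^2\ge\sigma_j\ge\|d_j\|.
$$

Let $\rho_j=\min\{\|v_j-\hat v\|,r\}$. For every index under consideration,

$$
\rho_j-\rho_{j+1}\le\psi(E_j)-\psi(E_{j+1}).
$$

Indeed, if $\rho_{j+1}<r$, this follows from (A6) and the triangle inequality. If $\rho_{j+1}=r$, the left side is at most zero and the right side is at least zero.

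Thus $\rho_j-\psi(E_j)$ is nondecreasing. It tends to zero along a subsequence, so it is never positive. Hence $\rho_j\le\psi(E_j)\to0$, that is, $v_j\to\hat v$.

Summing (A6) over all large $j$ gives $\sum_j\|d_j\|<\infty$. Letting $j\to\infty$ in (A1) gives $\hat v\in S_{Cg}$. □

## Appendix B

The following example justifies Section 2.3 and is not used in Appendix A. It adapts the classical "Mexican hat" construction; see [13].

**Proposition 8.** *There are a $\mathcal C^2$ KL function $g$ on $\mathbb R^3$, a compact convex set $C$, and starting points for which AMLA does not converge, with $\alpha_j=0$ and any $0<\lambda<1/K$. Here $K$ is a Lipschitz constant of $\nabla g$ on $C$.*

**Proof.** For $x\in\mathbb R^2$ with polar angle $\theta$, put $s=\|x\|-1$. Define $f(x)=0$ for $s\le0$, and

$$
f(x)=s^5(2+\sin\omega),\qquad\omega=1/s-\theta,\qquad\text{for } s>0.
$$

Its derivatives of order at most two are $O(s)$ as $s\downarrow0$, so $f$ is $\mathcal C^2$. It has no stationary point with $s>0$: if $\partial_\theta f=0$, then $\cos\omega=0$ and $\partial_sf=5s^4(2+\sin\omega)>0$.

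Let $g(x,z)=f(x)+z$ and $C=\{\|x\|\le3\}\times[0,1]$. Since $\|\nabla g\|\ge1$, the function $g$ is KL on $\mathbb R^3$ with $\varphi(t)=t$. Start at $v_0=v_1=(x_1,0)$ with $\|x_1\|=2$. Every iterate then has the form $(x_j,0)$. By (A1),

$$
\frac{d}{dt}g(v_j+td_j)\le(K-1/\lambda)\|d_j\|^2\le0\qquad(0\le t\le1).
$$

Thus $f$ is nonincreasing along the polygonal path through $x_1,x_2,\dots$, and is at most $3$ there.

Suppose that $x_j\to\hat x$. Since $f\ge32$ on the circle $\|x\|=3$, we have $\|\hat x\|<3$. The limit of (A1) gives $\nabla f(\hat x)=0$, so $\|\hat x\|\le1$. Stop the path at its first contact with the unit circle, if there is one. In either case, we obtain a path in $\{s>0\}$ converging to a point of that circle.

Along this path, a continuous choice of $\theta$ stays bounded, and $\omega\to+\infty$. For large integers $k$, consider the first point where $\omega=2k\pi-\pi/2$ and the later first point where $\omega=2k\pi+\pi/2$. At both points, $1/s=2k\pi+O(1)$. The ratio of the later value of $f$ to the earlier one therefore tends to $3$, although $f$ is nonincreasing. This is a contradiction. □
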